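# Splitting the Optimum: A Short Proof of the Guarantee for Offline Datastore Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (KDD 2024) compress the datastore of an on-device language model by repeatedly sampling $B$ of its $N$ entries and keeping the best $b$, until $L$ entries are kept. Their main guarantee is an expected approximation ratio of $1-1/e-\gamma-\epsilon$, where $\epsilon=e^{-BL/(bN)}$. It concerns a monotone submodular objective, and it assumes that entries are ranked by their true marginal gains and that each batch realizes at least a $1-\gamma$ fraction of the sum of its individual gains. The existing proof treats the sample as $b$ smaller samples, an approximation that it does not account for, and applies the stochastic greedy lemma to each. We split the optimal solution instead. Cutting it into $b$ equal blocks and listing the datastore in random order proves the same theorem in a few lines. The proof needs no auxiliary lemma, no approximation of the sampling process, and no divisibility of $B$ by $b$.

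**CCS Concepts:** Theory of computation → Approximation algorithms analysis.

**Keywords:** Submodular Maximization; Stochastic Greedy; Datastore Subset Selection

## 1 Introduction

A small language model on a mobile device can be improved by nearest neighbor search over an external datastore [7]. Ding et al. [4] fill this datastore with a user's past conversations with a cloud model. Since search time grows with the datastore, only a subset can be kept. They select it with an offline algorithm that adds a whole batch from a random sample in each round. Their main theorem [4, Theorem 2] says that, under two assumptions on batches and on marginal gains, this algorithm nearly attains the ratio $1-1/e$.

However, the proof is indirect. It first bounds the gain of the single best element of a sample, following Mirzasoleiman et al. [8]. This requires a hitting probability that depends on how much of the optimum is still unselected, a concavity estimate to linearize that probability, and a conditional expectation. It then replaces the actual sample by $b$ samples of size $B/b$ and explicitly neglects the difference, because tracking it would be tedious.

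We observe that both stages can be dropped. The algorithm runs for $T=L/b$ rounds, so the optimum splits exactly into $b$ blocks of size $T$. The error term $\epsilon=e^{-BT/N}$ is the elementary bound on the probability that $B$ random draws miss one such block. One representative from each block that is hit gives a batch against which the algorithm can be compared.

The contributions are as follows:

- We give a short, self-contained proof of the guarantee of [4], with the same constants, under batch near-additivity and ranking by true marginal gains (Theorem 2).
- The proof analyzes the actual sampling step, whether or not $b$ divides $B$.
- As a by-product, under the same assumptions and for $BT>N$, a different choice of representatives gives an error term of order $1/b$ at fixed $BT/N$ (Theorem 3).

## 2 Background and Problem

Let $(x_i,y_i)$, $i=1,\dots,N$, be context-target pairs, and let $g$ encode contexts as vectors. The full datastore $U$ consists of the $N$ key-value pairs $r_i=(g(x_i),y_i)$. For $S\subseteq U$, the prediction model analyzed in [4] is

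$$
p(y_i|x_i,S)=(1-\alpha)\,p_{\mathrm{DLM}}(y_i|x_i)+\alpha c\sum_{r_j\in S:\;y_j=y_i}e^{-d(g(x_j),g(x_i))}. \tag{1}
$$

Here $0<\alpha<1$ and $c>0$ are constants, $d$ is the distance between keys, and $p_{\mathrm{DLM}}>0$ is the output of the on-device model. The objective is

$$
f(S)=\sum_{i=1}^N\log\frac{p(y_i|x_i,S)}{p(y_i|x_i,\emptyset)},
$$

and $S^*$ denotes a maximizer subject to $|S^*|\le L$.

We write $\Delta(A|S)=f(S\cup A)-f(S)$ and $\Delta(r|S)=\Delta(\{r\}|S)$. In particular, $\Delta(r|S)=0$ for $r\in S$. A function is submodular if, for each $r$, the gain $\Delta(r|S)$ does not increase as $S\subseteq U\setminus\{r\}$ grows.

## 3 Fundamental Design of the Proof

The algorithm keeps the best $b$ sampled pairs. It therefore does at least as well, in the sum of individual gains, as any other rule that picks at most $b$ sampled pairs, even a rule that knows $S^*$. It suffices to find such a rule that picks each member of $S^*$ with probability about $1/T$. We use two devices.

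**Equal blocks.** We cut $S^*$ into $b$ blocks of size $T$ and pick at most one pair per block. The limit of $b$ pairs then holds automatically. Linearity of expectation lets us treat each block separately, so dependence between blocks never matters.

**One random list.** We generate the sample from a random ordering of all of $U$, including the pairs already selected. Those pairs have gain zero, so picking them is harmless. The blocks can then keep their full size in every round, and no probability depends on the current solution.

## 4 Analysis of Datastore Subset Selection

We first record the submodular property, and then prove the guarantee.

### 4.1 Submodularity of the Objective

The following is Theorem 1 of [4]. We include a condensed form of its proof for completeness.

**Theorem 1.** *Under equation 1, $f(\emptyset)=0$, and $f$ is non-negative, monotone, and submodular.*

*Proof.* Dividing equation 1 by its first term gives $f(S)=\sum_i\log\big(1+\sum_{r_j\in S}a_{ij}\big)$, with constants $a_{ij}\ge0$. Hence $f(\emptyset)=0$, and for $r_k\notin S$,

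$$
\Delta(r_k|S)=\sum_{i=1}^N\log\left(1+\frac{a_{ik}}{1+\sum_{r_j\in S}a_{ij}}\right). \tag{2}
$$

Every term is non-negative and does not increase as $S$ grows. □

### 4.2 Guarantee of Offline Selection

Let $b,B,T$ be positive integers with $b\le B\le N$ and $L=bT\le N$.

> **Algorithm 1** Offline selection [4]
>
> 1. Set $S_0=\emptyset$.
> 2. For $t=0,\dots,T-1$:
>    - draw a uniformly random $B$-element subset $R$ of $U\setminus S_t$ (all of $U\setminus S_t$ if fewer than $B$ pairs remain);
>    - let $R_t$ be the $b$ highest-ranked pairs of $R$, with ties broken arbitrarily;
>    - set $S_{t+1}=S_t\cup R_t$.
> 3. Return $S_T$.

**Algorithm Analysis.** We use the two assumptions of [4]. In the first, $\gamma\in[0,1]$; for larger $\gamma$ the claimed ratio is negative and there is nothing to prove.

**Assumption 1.** *In every round, $\Delta(R_t|S_t)\ge(1-\gamma)\sum_{r\in R_t}\Delta(r|S_t)$.*

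**Assumption 2.** *In every round, the gains $\Delta(r|S_t)$ are available, and $R$ is ranked by them.*

The wording in [4] also allows the gains to be obtained through a lower bound, but its proof (equation 19 there) uses the ranking by true gains, as stated here. Appendix A.2 covers inexact lower bounds of known accuracy, and shows that the theorem would be false with no accuracy requirement.

**Theorem 2.** *Let $f$ be any monotone submodular function on $U$ with $f(\emptyset)=0$, such as the objective of Theorem 1. Put $\epsilon=e^{-BL/(bN)}=e^{-BT/N}$ and $q=(1-\gamma)(1-\epsilon)$. Under Assumptions 1 and 2,*

$$
\mathbb E[f(S_T)]\ \ge\ (1-e^{-q})\,f(S^*)\ \ge\ \Big(1-\frac1e-\gamma-\epsilon\Big)f(S^*).
$$

*Proof.* By monotonicity we may take $|S^*|=L$. Cut $S^*$ into $b$ blocks of size $T$.

Condition on everything before round $t$. List all of $U$ in uniformly random order, and let $R$ be the first $B$ pairs outside $S_t$ (all of them if there are fewer). This is exactly the distribution used by Algorithm 1. Call a pair of $S^*$ a *leader* if it comes first within its block and lies in the first $B$ positions of the list.

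A block has no leader only if the first $B$ positions all miss it. Given that the earlier positions miss it, each position does so with probability at most $1-T/N$. So the block has a leader with probability at least $1-(1-T/N)^B\ge1-\epsilon$. By symmetry among its $T$ members,

$$
\Pr(r\text{ is a leader})\ge\frac{1-\epsilon}{T}\qquad\text{for every }r\in S^*. \tag{3}
$$

There are at most $b$ leaders. Each lies either in $R$ or in $S_t$, where its gain is zero. Since gains are non-negative and $R_t$ holds the $b$ largest gains in $R$,

$$
\sum_{r\in R_t}\Delta(r|S_t)\ \ge\sum_{r\text{ leader}}\Delta(r|S_t). \tag{4}
$$

Assumption 1 and equations 3 and 4 give the first inequality in

$$
\mathbb E[\Delta(R_t|S_t)]\ \ge\ \frac qT\sum_{r\in S^*}\Delta(r|S_t)\ \ge\ \frac qT\big(f(S^*)-f(S_t)\big). \tag{5}
$$

The second follows by adding the pairs of $S^*$ to $S_t$ one at a time, using submodularity and $f(S_t\cup S^*)\ge f(S^*)$.

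Removing the conditioning, each round multiplies the expected gap $f(S^*)-\mathbb E[f(S_t)]$ by at most $1-q/T$. The final gap is therefore at most $(1-q/T)^Tf(S^*)\le e^{-q}f(S^*)$. Lastly, $e^{-x}$ is 1-Lipschitz on $[0,1]$, so $e^{-q}\le 1/e+(1-q)\le1/e+\gamma+\epsilon$. □

### 4.3 Refinement for Large Batches

Changing only the definition of a leader gives a second bound, which is much stronger for large $b$. It is not needed for Theorem 2, and its proof is in Appendix A.1.

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose that $\lambda=BT/N>1$. Then its conclusion also holds with $\epsilon$ replaced by $\epsilon'=\min\{1,\frac{\lambda}{4b(\lambda-1)}\}$.*

For example, the experiments in [4] use $B=5\times10^4$, $b=10^4$ and $T=10$. At $N=4\times10^5$, we get $\epsilon\approx0.287$ and $\epsilon'=1.25\times10^{-4}$. This improves only the sampling term and says nothing about the size of $\gamma$.

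## 5 Comparison with the Existing Proof

Table 1 lists the steps of the proof in [4] and what becomes of each.

**Table 1: The two proofs of Theorem 2.**

| Step in [4] | In this paper |
|---|---|
| Probability of hitting the varying set $S^*\setminus S_t$ (eq. 16) | Probability of hitting a fixed block |
| Linearization in the size of that set (eq. 17) | Not needed |
| Expected best gain, conditioned on a hit (eq. 18) | Symmetry within a block |
| Approximation by $b$ samples of size $B/b$ | Not needed |
| Comparison with $b$ maxima, and $b$ uses of the lemma (eqs. 19–20) | Direct comparison, equation 4 |
| Assumption 1 and gap recursion (eqs. 21–26) | Same, from equation 5 on |

When $b$ divides $B$, the approximation in [4] can be repaired by splitting $R$ at random into $b$ equal parts. The repaired proof still needs the single-element lemma, followed by a reduction to it. For other $B$, rounding the part size down weakens $\epsilon$ to $e^{-\lfloor B/b\rfloor L/N}$.

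Splitting the optimum avoids both issues, because $L=bT$ is built into the algorithm. Our proof for general $b$ is no longer than its special case $b=1$. Even in that case it omits the linearization used in the stochastic greedy lemma.

## 6 Related Work

### 6.1 Greedy and Stochastic Greedy Selection

The gap recursion that ends our proof is due to Nemhauser et al. [9]. Mirzasoleiman et al. [8] introduced stochastic greedy, the case $b=1$. The idea of comparing the algorithm's choice with a uniformly random sampled member of the optimum is theirs, and it is the closest precursor of our leaders. Buchbinder et al. [3] proved the $b=1$ guarantee, which they describe as folklore, and studied sampling algorithms whose samples may contain elements already selected. Hassidim and Singer [5] obtained high-probability guarantees.

These analyses add one element per round. Our argument handles a whole batch, and the random list gives the convenience of sampling from the full ground set without changing the algorithm.

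### 6.2 Batch Selection and Random Orders

Jagalur-Mohan and Marzouk [6] studied the same top-$b$ sampling scheme for general monotone functions. Their supermodularity ratio plays the role of $1-\gamma$. Their stochastic guarantee is stated for $L=O(\sqrt N)$ under a further side condition, so it does not cover Theorem 2. The uniformity of the first member of a set in a random order is the familiar principle behind min-wise hashing [2]. Picking one element per part also appears in submodular secretary algorithms [1], where the parts are segments of the input stream.

In contrast, our blocks partition the optimum and exist only in the analysis. We are not aware of an earlier proof of Theorem 2 along these lines.

## 7 Conclusion

We have reproved the offline selection guarantee of Ding et al., under batch near-additivity and ranking by true gains, by splitting the optimum instead of the sample. One hitting estimate and one symmetry observation replace the stochastic greedy lemma and the approximate reduction to it. The online algorithm of [4] is outside the scope of this paper.

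## References

[1] MohammadHossein Bateni, MohammadTaghi Hajiaghayi, and Morteza Zadimoghaddam. 2013. Submodular Secretary Problem and Extensions. *ACM Transactions on Algorithms* 9, 4.

[2] Andrei Z. Broder, Moses Charikar, Alan M. Frieze, and Michael Mitzenmacher. 2000. Min-Wise Independent Permutations. *Journal of Computer and System Sciences* 60, 3, 630–659.

[3] Niv Buchbinder, Moran Feldman, and Roy Schwartz. 2014. Comparing Apples and Oranges: Query Tradeoff in Submodular Maximization. arXiv:1410.0773.

[4] Yucheng Ding, Chaoyue Niu, Fan Wu, Shaojie Tang, Chengfei Lyu, and Guihai Chen. 2024. Enhancing On-Device LLM Inference with Historical Cloud-Based LLM Interactions. In *KDD*. https://doi.org/10.1145/3637528.3671679

[5] Avinatan Hassidim and Yaron Singer. 2017. Robust Guarantees of Stochastic Greedy Algorithms. In *ICML*.

[6] Jayanth Jagalur-Mohan and Youssef Marzouk. 2020. Batch Greedy Maximization of Non-Submodular Functions: Guarantees and Applications to Experimental Design. arXiv:2006.04554.

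[7] Urvashi Khandelwal, Omer Levy, Dan Jurafsky, Luke Zettlemoyer, and Mike Lewis. 2020. Generalization through Memorization: Nearest Neighbor Language Models. In *ICLR*.

[8] Baharan Mirzasoleiman, Ashwinkumar Badanidiyuru, Amin Karbasi, Jan Vondrák, and Andreas Krause. 2015. Lazier Than Lazy Greedy. In *AAAI*. 1812–1818.

[9] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. 1978. An Analysis of Approximations for Maximizing Submodular Set Functions—I. *Mathematical Programming* 14, 265–294.

## A Supplementary Analysis and Proofs

### A.1 Proof of Theorem 3

Use the same random list, and let $X$ count the members of $S^*$ in its first $B$ positions. Now call the first $\min\{b,X\}$ of these the leaders. Equation 4 holds for the same reason as before.

The variable $X$ is hypergeometric, with mean $\mu=BL/N=\lambda b$ and variance at most $\mu$. For real $y$ and $\delta>0$, the inequality $(y-2\delta)^2\ge0$ gives $\max\{y-\delta,0\}\le y^2/(4\delta)$. Taking $y=\mu-X$ and $\delta=\mu-b$,

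$$
b-\mathbb E[\min\{b,X\}]=\mathbb E[\max\{b-X,0\}]\le\frac{\operatorname{Var}X}{4(\mu-b)}\le\frac{\lambda}{4(\lambda-1)}.
$$

By symmetry, each member of $S^*$ is a leader with probability $\mathbb E[\min\{b,X\}]/L\ge(1-\epsilon')/T$. This is equation 3 with $\epsilon'$ in place of $\epsilon$, and the rest of the proof of Theorem 2 is unchanged. □

### A.2 Ranking by a Lower Bound

Suppose that Assumption 1 holds and that the algorithm ranks by a score $\ell$ satisfying $\rho\,\Delta(r|S_t)\le\ell(r|S_t)\le\Delta(r|S_t)$, for some $\rho\in[0,1]$. Equation 4 becomes

$$
\sum_{r\in R_t}\Delta(r|S_t)\ge\sum_{r\in R_t}\ell(r|S_t)\ge\sum_{r\text{ leader},\ r\notin S_t}\ell(r|S_t)\ge\rho\sum_{r\text{ leader}}\Delta(r|S_t).
$$

The same proof then gives $\mathbb E[f(S_T)]\ge(1-e^{-\rho q})f(S^*)$.

Some accuracy requirement is necessary, even for the lower bound used in [4], which is the term $i=k$ of equation 2. Take $N=B=11$, $b=T=L=1$, $\alpha=1/2$ and $c=0.03$. Let ten pairs share one key and one target, with $p_{\mathrm{DLM}}=0.03$. Let the eleventh have a different target, with $p_{\mathrm{DLM}}=0.01$.

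Each of the ten has score $\log2$ and true gain $10\log2$. The eleventh has score and true gain $2\log2$, so it is selected, and the ratio is $1/5$. Yet Assumption 1 holds with $\gamma=0$, and $1-1/e-\gamma-\epsilon=1-2/e>1/5$. The failure persists if the ten keys are perturbed slightly to make them distinct. Thus the guarantee cannot be extended to ranking by this lower bound without a further hypothesis.
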